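# The Computational Breakdown Point of Multi-view Intact Space Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** When no single view determines an object, its latent representation must be assembled from many views, some of which may be wrong. We ask how many wrong views an efficient learner can tolerate when the view maps are unknown and an adversary chooses the positions and values of the errors. For the Gaussian model with $n$ examples, $m$ views of dimension $D$, and latent dimension $D\le d\le c\min\{n,mD\}$, the tolerable fraction is
$$\min\Big\{1,\ \frac{\sqrt{n+mD^2}}{d}\Big\}$$
up to logarithmic factors. Below this level, a polynomial-time algorithm recovers the clean data to any precision, is stable under noise, and also fills in a constant fraction of adversarially missing views. Above it, recovery would solve a testing problem on which all low-degree polynomials fail. The algorithm needs randomness on one side only. With Gaussian latent points it handles every family of view maps that would permit stable correction of a constant error fraction if the maps were known. In particular, the optimal number $O(d/D)$ of views suffices to correct a constant fraction of the views of every example.

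## 1 Introduction

A camera network or a sensor array describes each object many times, and each description is partial. The views are also unreliable. An occlusion or a tampered sensor can replace a reading by something arbitrary, and such failures need not occur at random.

Xu, Tao and Xu [1] modeled this situation by a latent *intact space*, from which each view arises through an unknown, non-injective linear map. They fit the maps and the latent points with the Cauchy loss, motivated by its high breakdown point in regression [2]. Their convergence theorem is local, and it does not say at what corruption level the intact space can be recovered.

If the view maps are known, the task is error correction over the reals. Convex programming corrects a constant fraction of errors whenever the clean data lie in an almost Euclidean subspace [3], [4].

If the maps are unknown and the views are scalar, the task is robust principal component analysis. A constant fraction of errors can be corrected when their positions are random [5]. For adversarial positions, the standard convex and nonconvex guarantees [6]–[10] require a corrupted fraction $O(1/d)$ in each row and column, where $d$ is the rank.

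A related line of work concerns sparse vectors in a random $d$-dimensional subspace of $\mathbb R^n$. Semidefinite programming certifies the absence of $\epsilon n$-sparse vectors, for a small constant $\epsilon$, once $n$ is about $d^2$ [11]. Diakonikolas, Hopkins, Pensia and Tiegel [12] reached $n\approx\epsilon^2d^{2+\gamma}$ for any fixed $\gamma>0$, with a running-time exponent that grows as $\gamma\to0$. They applied this to estimation problems in which most examples are entirely clean. Mao and Wein [13] gave low-degree evidence that planted sparse vectors are hard to find when $n\ll\epsilon^2d^2$.

These results leave three questions about intact spaces. First, every example may be damaged, and the level $1/d$ vanishes as the latent space grows. What is the correct level? Second, views are scarce and are not designed by the learner. Can one work with the minimum number of views and with non-random maps? Finally, what does the grouping of features into views contribute?

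We answer all three. For arbitrary redundant view maps and Gaussian latent points, we correct a fraction $c\min\{1,\sqrt n/(d\log d)\}$, at every latent dimension up to linear size. For Gaussian view maps and arbitrary well-spread latent points, we correct a fraction $c\min\{1,D\sqrt m/(d\log d)\}$. A low-degree lower bound matches the better of the two up to logarithmic factors. With unlimited computation a constant fraction can be corrected throughout, so the obstruction is computational.

The algorithm searches for a linear filter that preserves the data and provably shrinks sparse vectors. This property has to be certified on only one side of the data matrix. On the other side, redundancy must hold but is never verified. The certificate is one explicit semidefinite program. It replaces the factor $d^\gamma$ of [12] by logarithms and extends to vector-valued views.

Several ingredients come from earlier work. Alternation with a sparse projection appears in [9], [10], and the relaxation of a projector to $0\preceq Q\preceq I$ appears in [14]. The rearrangement of indices in our certificate is adapted from work on random third-order tensors [15], [16].

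Section 2 sets up the model and Section 3 describes the algorithm. Section 4 states the results, Section 5 works out special cases, and Section 6 concludes. All proofs are collected in Section 7.

## 2 Problem Formulation

Example $i\in[n]$ has a latent point $x_i\in\mathbb R^d$, and view $v\in[m]$ has a map $W_v\in\mathbb R^{D_v\times d}$. Both are unknown. We observe
$$z_i^v=W_vx_i+s_i^v+e_i^v,$$
where $s_i^v$ is a gross error and $e_i^v$ is noise. Let $X$ have rows $x_i^T$, and let $W=[W_1;\dots;W_m]$. With one example in each row,
$$Z=L+S+E,\qquad L=XW^T. \tag{1}$$
The goal is to recover $L$. When $X$ and $W$ have full column rank, $L$ determines them up to a change of basis of the intact space.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. The letters $c$ and $C$ denote sufficiently small and sufficiently large absolute constants. Throughout, $d\ge2$.

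### 2.1 Corrupted and Missing Views

A pair $(i,v)$ is called a *cell*.

**Definition 1.** A set of cells is *$\epsilon$-sparse* if it contains at most $\epsilon m$ cells of each example and at most $\epsilon n$ cells of each view.

After seeing $X$, $W$ and $E$, an adversary deletes a $\delta$-sparse set $\Omega_0$ and overwrites an $\epsilon$-sparse set $\Omega$. The learner knows $\Omega_0$ but not $\Omega$. We fill the deleted cells with zeros, so that $S$ is supported on $\Omega_0\cup\Omega$. By the *breakdown point* of a method we mean the largest $\epsilon$ at which it recovers $L$ to arbitrary precision when $E=0$.

### 2.2 Redundant Views

Each view may be insufficient, meaning that $W_v$ has a kernel. We require only that the views be redundant as a family.

**Definition 2.** Let the coordinates of a vector $u$ be split into groups $u^1,\dots,u^b$, and let $0<\kappa\le1$. A subspace $U$ is *$\kappa$-redundant* if
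$$\sum_{v=1}^b|u^v|\ge\kappa\sqrt b\,|u|\qquad\text{for all }u\in U.$$
We call $W$ $\kappa$-redundant if its column space is, with the views as groups. We call $X$ $\kappa$-redundant if its column space is, with single examples as groups.

This is the group form of the almost Euclidean condition. It places no restriction on the singular values of $W$.

In the *Gaussian model*, all views have the same dimension $D\le d$, and all entries of $X$ and $W$ are independent standard normal variables.

## 3 Optimization

The algorithm can be run on $Z$ or on $Z^T$. To cover both cases, consider a matrix with $N$ rows split into $a$ groups, whose columns are split into $b$ groups.

- For $Z$, the row groups are the $a=n$ examples and the column groups are the $b=m$ views.
- For $Z^T$, the roles are exchanged.

We keep the notation (1) in either orientation. Let $\Pi_j$ be the coordinate projector onto row group $j$, and put $\Pi_T=\sum_{j\in T}\Pi_j$. Let $T_v$ be the set of row groups missing in column group $v$. Set
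$$t=2\lfloor\epsilon a\rfloor,\qquad\theta=\kappa^2/1600.$$

For a block matrix $K=(K_{jl})_{j,l\le a}$, define the partial transpose by $(K^{\rm pt})_{jl}=K_{lj}$. Let $\mathcal Q$ consist of the $N\times N$ matrices $0\preceq Q\preceq I$ for which there are symmetric $N\times N$ matrices $B_1,\dots,B_a$ and a symmetric $aN\times aN$ matrix $K$ such that
$$Q\Pi_jQ\preceq B_j+\frac\theta tI\qquad(j\le a), \tag{2a}$$
$$(B_jB_l)_{j,l\le a}\preceq K, \tag{2b}$$
$$K^{\rm pt}\preceq\frac{\theta^2}tI+\theta\,\mathrm{diag}(B_1,\dots,B_a), \tag{2c}$$
$$Q\Pi_{T_v}Q\preceq\theta I\qquad(v\le b). \tag{2d}$$
If $t=0$, we omit (2a)–(2c).

Residuals are measured in the norm
$$J(A)=\Bigg(\frac1b\sum_{r=1}^N\Big(\sum_{v=1}^b|A_r^v|\Big)^2\Bigg)^{1/2},$$
where $A_r^v$ is the part of row $r$ in column group $v$. Let $\mathcal S$ be the set of matrices supported on $\Omega_0\cup\Omega'$ for some $\epsilon$-sparse $\Omega'$.

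> **Algorithm 1: Certified Filtering**
>
> **Input:** $Z$, $\Omega_0$, $\epsilon$, $\kappa$ and an accuracy $\zeta>0$. Set $L_0=0$.
>
> **For** $k=0,1,2,\dots$
> 1. Find $S_k\in\mathcal S$ nearest to $Z-L_k$ in Frobenius norm, and set $Y_k=Z-S_k$.
> 2. Find $Q_k\in\mathcal Q$ minimizing $J((I-Q)Y_k)$ to within $\zeta$.
> 3. Set $L_{k+1}=Q_kY_k$.

Step 1 asks for a maximum-weight subgraph of a bipartite graph under degree bounds. The weights are the squared norms of the cells of $Z-L_k$ outside $\Omega_0$. This is a network flow problem.

Step 2 is a semidefinite program, since (2a), (2b) and (2d) become linear matrix inequalities by Schur complements. Its feasible set is bounded, because $K\succeq0$ and $B_j^2\preceq K_{jj}\preceq\theta^2I+\theta B_j$. For $t>0$, the point
$$Q=\tfrac12\sqrt{\theta/t}\,I,\qquad B_j=0,\qquad K=\tfrac{\theta^2}{2t}I$$
is strictly feasible with inverse-polynomial margin. For $t=0$, take $Q=\frac12\sqrt\theta\,I$. The ellipsoid method [17] therefore performs Step 2 in time polynomial in the input size, $\log(1/\kappa)$ and $\log(1/\zeta)$.

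The algorithm is not told $d$. Every iterate in view $v$ lies in the span of $z_1^v,\dots,z_n^v$, so in the first orientation it can also be run on kernel matrices.

## 4 Theoretical Analysis

We begin with a deterministic convergence theorem. We then examine its two hypotheses and derive the breakdown point.

### 4.1 Convergence Analysis

The constraints (2) make every feasible filter shrink sparse vectors.

**Lemma 1.** If $Q\in\mathcal Q$, $|T|\le t$ and $v\le b$, then $\|Q\Pi_{T\cup T_v}\|\le\kappa/20$.

This yields global convergence at a linear rate.

**Theorem 1.** Suppose that the row space of $L$ is $\kappa$-redundant, that some $P\in\mathcal Q$ satisfies $PL=L$, and that $2\epsilon+\delta\le\kappa^2/400$. Then for all $S\in\mathcal S$, all $E$ and all $k$,
$$\|L_k-L\|_F\le2^{-k}\|L\|_F+\frac{7\|E\|_F+2\zeta}{\kappa}. \tag{3}$$

Neither the size of the gross errors nor the condition number of $L$ enters the bound.

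### 4.2 View Insufficiency Analysis

Redundancy cannot be dispensed with, and few views are needed to obtain it.

**Proposition 1.**

(i) Suppose that some decoder $\mathcal D$, which may depend on $W$, satisfies $|\mathcal D(Wx+s+e)-Wx|\le C_0|e|$ for all $x$, all $e$, and all $s$ supported on at most $\epsilon m$ views. Then $W$ is $(\sqrt\epsilon/C_0)$-redundant.

(ii) There is an absolute constant $\kappa_0>0$ with the following property. If $d\le cN$, then an $N\times d$ standard Gaussian matrix with row groups of equal size is $\kappa_0$-redundant with probability at least $1-2/N$.

By (ii), $m=O(d/D)$ Gaussian views are redundant. This order is optimal, since fewer than $d/D$ views cannot determine a latent point even without errors.

### 4.3 Breakdown Point Analysis

It remains to show that $\mathcal Q$ contains a filter preserving the clean data.

**Lemma 2.** Let $G$ be an $N\times d$ standard Gaussian matrix with $a$ row groups of size $D\le d$. Suppose that
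$$d\le c\kappa^4N,\qquad\delta\le c\kappa^4,\qquad\epsilon\le c\kappa^4\min\Big\{1,\frac{D\sqrt a}{d\log d}\Big\}.$$
With probability at least $1-4/N$, the projector onto the column space of $G$ belongs to $\mathcal Q$ for every $\delta$-sparse $\Omega_0$.

Applying this in the two orientations gives the main result.

**Theorem 2.** Let $\delta\le c\kappa^4$.

(a) *Arbitrary view maps.* Let the $x_i$ be independent standard Gaussian vectors, and suppose that
$$d\le c\kappa^4n,\qquad\epsilon\le c\kappa^4\min\Big\{1,\frac{\sqrt n}{d\log d}\Big\}.$$
With probability at least $1-4/n$, Algorithm 1 applied to $Z$ satisfies (3) simultaneously for all $\kappa$-redundant $W$, all deletions, all corruptions and all noise.

(b) *Arbitrary latent points.* Let the $W_v$ be independent $D\times d$ standard Gaussian matrices with $D\le d$, and suppose that
$$d\le c\kappa^4mD,\qquad\epsilon\le c\kappa^4\min\Big\{1,\frac{D\sqrt m}{d\log d}\Big\}.$$
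With probability at least $1-4/(mD)$, Algorithm 1 applied to $Z^T$ satisfies (3) simultaneously for all $\kappa$-redundant $X$, all deletions, all corruptions and all noise.

(c) *Unlimited computation.* Replace (2a)–(2c) by the constraints $Q\Pi_TQ\preceq3\theta I$ for all $|T|\le t$. Then (a) and (b) hold for every $\epsilon\le c\kappa^4$.

In (a), any covariance of the latent points can be absorbed into $W$.

**Corollary 1.** In the Gaussian model with $d\le c\min\{n,mD\}$, suppose that
$$\delta\le c,\qquad\epsilon\le c\min\Big\{1,\frac{\sqrt{n+mD^2}}{d\log d}\Big\}.$$
Then, in the appropriate orientation, Algorithm 1 satisfies (3) with $\kappa=\kappa_0$, with probability at least $1-6/\min\{n,mD\}$.

The converse comes from disguising the corruption as one more latent coordinate.

**Theorem 3.** Consider the Gaussian model with $d+1\le c\min\{n,mD\}$, $\epsilon\le c$, $E=0$ and no missing views. Let $\ell\ge1$ be an integer such that
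$$\tau:=\frac{2\ell\sqrt{n+mD^2}}{\epsilon d}\le\frac12.$$
There is a random matrix $S$, independent of $(X,W)$, whose support is $\epsilon$-sparse with probability at least $1-2\tau$, and for which the following holds. Let $\mathbb P_1$ be the law of $XW^T+S$, and let $\mathbb P_0$ be the uncorrupted Gaussian model of latent dimension $d+1$.

(i) Every polynomial $f$ of degree at most $\ell$ in $Z$ satisfies
$$|\mathbb E_1f-\mathbb E_0f|\le2\tau\sqrt{\mathrm{Var}_0f}.$$

(ii) Suppose that an estimator achieves $\|\widehat L-L\|_F\le\sqrt{nmD}/20$ with probability at least $1-p$ against every $\epsilon$-sparse corruption. Then one call to it, followed by elementary linear algebra, distinguishes $\mathbb P_1$ from $\mathbb P_0$ with total error at most $p+C\tau+2/n$.

Thus, once $\epsilon$ exceeds $\sqrt{n+mD^2}/d$ by a sufficiently large polylogarithmic factor, recovery solves a testing problem that defeats all polynomials of degree $\log^2d$. For $D=1$, the proof is also a reduction from the planted sparse vector problem with a Bernoulli–Gaussian vector.

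Part (i) is unconditional. Reading it as hardness for all polynomial-time algorithms rests on the low-degree heuristic [18], which is standard but has known exceptions [19].

## 5 Examples

The table lists consequences of Corollary 1. In each line a constant fraction of the views may also be missing.

| Regime | Examples $n$ | Views $m$ | Fraction corrected |
|---|---|---|---|
| Fewest views | $Cd^2\log^2d$ | $Cd/D$ | $c$ |
| Fewest examples | $Cd$ | $C(d/D)^2\log^2d$ | $c$ |
| Both minimal | $Cd$ | $Cd/D$ | $c\sqrt{D/d}\,/\log d$ |
| Square matrix, $D=1$ | at least $Cd$ | $n$ | $c\min\{1,\sqrt n/(d\log d)\}$ |

For an $n\times n$ matrix of rank $cn$, the last line corrects $c\sqrt n/\log n$ adversarial errors in every row and column. The level $1/d$ corresponds to a bounded number.

The formula also measures the value of grouping features into views. If errors may ignore the grouping, there are $mD$ scalar views and the threshold is $\sqrt{n+mD}/d$. When $n\le mD$, the view structure raises it by a factor of order $\sqrt D$, until it reaches a constant.

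## 6 Conclusion

An intact space can be learned efficiently from insufficient views even when every example is damaged. In the Gaussian model, a constant breakdown point is attained with about $d^2$ examples or about $(d/D)^2$ views, and the lower bound indicates that one of the two is needed. Missing views carry no such cost. We have not optimized the constants, the semidefinite program is large, and a polylogarithmic gap remains between the two bounds.

## 7 Proofs

We use two published inequalities. First, a $p\times p'$ standard Gaussian matrix $G$ satisfies [20]
$$\mathbb P\big(\|G\|>\sqrt p+\sqrt{p'}+x\big)\le e^{-x^2/2},\qquad\mathbb P\big(\sigma_{\min}(G)<\sqrt p-\sqrt{p'}-x\big)\le e^{-x^2/2}, \tag{4}$$
where $p\ge p'$ in the second bound.

For the second, put $q=\log N\ge1$ and $[\xi]_q=(\mathbb E\xi^q)^{1/q}$. Independent positive semidefinite random matrices $M_j$ of dimension at most $N^2$ satisfy [21, Theorem A.1]
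$$\Big[\Big\|\sum_jM_j\Big\|\Big]_q\le2\Big\|\sum_j\mathbb EM_j\Big\|+Cq\Big[\max_j\|M_j\|\Big]_q. \tag{5}$$

### 7.1 Proof of Lemma 1

Suppose that $T$ is nonempty. Let $B=\sum_{j\in T}B_j$, with largest eigenvalue $\lambda$ and corresponding unit eigenvector $u$. Let $y$ be the block vector equal to $u$ in the blocks of $T$ and zero elsewhere. By (2b) and (2c),
$$\lambda^2=|Bu|^2\le y^TKy=\sum_{j,l\in T}u^TK_{jl}u=y^TK^{\rm pt}y\le\theta^2+\theta\lambda.$$
Hence $\lambda\le2\theta$. Summing (2a) over $T$ gives $Q\Pi_TQ\preceq3\theta I$, which also holds for empty $T$. Together with (2d),
$$\|Q\Pi_{T\cup T_v}\|^2=\|Q\Pi_{T\cup T_v}Q\|\le4\theta=(\kappa/20)^2.\qquad\blacksquare$$

### 7.2 Proof of Theorem 1

Put $\sigma_k=\|L_k-L\|_F$ and $\Delta=S-S_k$, so that $Y_k=L+\Delta+E$. Since $S\in\mathcal S$,
$$\|Z-L_k-S_k\|_F\le\|Z-L_k-S\|_F\le\sigma_k+\|E\|_F.$$
The triangle inequality gives
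$$\|\Delta\|_F\le2(\sigma_k+\|E\|_F). \tag{6}$$

Each row of $\Delta$ meets at most $(2\epsilon+\delta)b$ column groups. By Cauchy–Schwarz, $J(\Delta)\le\frac\kappa{20}\|\Delta\|_F$. Each column of $\Delta$ in group $v$ is supported on $T\cup T_v$ for some $|T|\le t$. By Lemma 1, $\|Q\Delta\|_F\le\frac\kappa{20}\|\Delta\|_F$ for every $Q\in\mathcal Q$. Since $J\le\|\cdot\|_F$ and $\|I-Q\|\le1$,
$$J\big((I-Q)(\Delta+E)\big)\le\tfrac\kappa{10}\|\Delta\|_F+\|E\|_F\qquad(Q\in\mathcal Q). \tag{7}$$

The rows of $(I-Q_k)L$ lie in the row space of $L$, which is $\kappa$-redundant. Also $(I-P)Y_k=(I-P)(\Delta+E)$. Comparing $Q_k$ with $P$ in Step 2 and using (7) twice, we get
$$\begin{aligned}\kappa\|(I-Q_k)L\|_F&\le J\big((I-Q_k)Y_k\big)+J\big((I-Q_k)(\Delta+E)\big)\\&\le\tfrac\kappa5\|\Delta\|_F+2\|E\|_F+\zeta.\end{aligned}$$

Now $L_{k+1}-L=-(I-Q_k)L+Q_k\Delta+Q_kE$. Therefore, by (6),
$$\sigma_{k+1}\le\tfrac14\|\Delta\|_F+\frac{3\|E\|_F+\zeta}\kappa\le\frac{\sigma_k}2+\frac{3.5\|E\|_F+\zeta}\kappa.$$
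Iterating from $\sigma_0=\|L\|_F$ proves (3). $\blacksquare$

### 7.3 Proof of Proposition 1

We first record a standard estimate, which is also needed later.

**Lemma 3.** Let $G$ be an $N\times d$ standard Gaussian matrix with $a$ row groups of equal size, where $d\le cN$. Let $P$ project onto its column space, and let $0<\gamma\le1$. With probability at least $1-2/N$, we have $\sigma_{\min}(G)\ge\sqrt N/2$ and
$$\|\Pi_TP\|^2\le C\big(\sqrt\gamma+\sqrt{d/N}\big)\qquad\text{for all }|T|\le\gamma a.$$

*Proof.* Note that $q/N\le N^{-1/2}\le\sqrt{d/N}$. The bound on $\sigma_{\min}$ follows from (4) with $x^2=2q$.

There are at most $(e/\gamma)^{\gamma a}\le e^{2\sqrt\gamma N}$ sets of size $\lfloor\gamma a\rfloor$. Apply (4) to each with $x^2=4\sqrt\gamma N+2q$. With probability at least $1-1/N$, all of them satisfy $\|\Pi_TG\|\le\sqrt{\gamma N}+\sqrt d+x$. Finally, $\|\Pi_TP\|\le\|\Pi_TG\|/\sigma_{\min}(G)$. $\square$

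Let $u$ have $b$ groups, and let $T$ index the $\lfloor\gamma b\rfloor$ groups of largest norm. Every other group has norm at most $\sum_v|u^v|/(\gamma b)$. Hence
$$|u_{T^c}|^2\le\frac1{\gamma b}\Big(\sum_v|u^v|\Big)^2. \tag{8}$$

For (i), the hypothesis forces $\mathcal D(0)=0$. Take $u=Wx$ and $\gamma=\epsilon$, and write $0=u-u_T-u_{T^c}$. The hypothesis gives $|u|\le C_0|u_{T^c}|$, and (8) completes the argument.

For (ii), choose absolute constants $\gamma$ and $c$ for which the bound in Lemma 3 is at most $3/4$. Every $u$ in the column space then has $|u_{T^c}|\ge|u|/2$. By (8), we may take $\kappa_0=\sqrt\gamma/2$. $\blacksquare$

### 7.4 Proof of Lemma 2

Let $G_j$ be the $j$th group of rows, and set
$$H_j=G_j^TG_j/D,\qquad A_j=H_j-I_d.$$
The $A_j$ are independent and centered. The variance formula for Gaussian quadratic forms gives
$$\mathbb E\langle A_j,M\rangle^2\le\frac2D\|M\|_F^2\qquad\text{for every }M. \tag{9}$$

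Let $\Gamma$ be the block matrix whose $(l,j)$ block is $A_jA_l$ for $l\ne j$ and zero for $l=j$. The order of the two factors is essential. We claim that, with probability at least $1-1/N$,
$$\|\Gamma\|\le Ca\Big(1+\frac{dq}{D\sqrt a}\Big). \tag{10}$$
Steps 1–4 prove this claim, and Step 5 uses it to verify (2).

**Step 1: decoupling.** Let primes denote an independent copy. Let $\Gamma'$ have $(l,j)$ block $A_jA_l'$ for all $l,j$.

For a uniformly random $U\subseteq[a]$, let $\Gamma_U$ keep the blocks of $\Gamma$ with $j\in U$ and $l\notin U$. Then $\Gamma=4\,\mathbb E_U\Gamma_U$. For fixed $U$, the matrix $\Gamma_U$ has the law of the conditional expectation of $\Gamma'$ given $(A_j)_{j\in U}$ and $(A_l')_{l\notin U}$. Two applications of Jensen's inequality give
$$[\|\Gamma\|^2]_q\le16\,[\|\Gamma'\|^2]_q.$$

Write $R_l=[A_1A_l',\dots,A_aA_l']$ for block row $l$ of $\Gamma'$. Then $\Gamma'^T\Gamma'=\sum_lR_l^TR_l$, and the terms are independent given $G$.

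**Step 2: the conditional mean.** Let $\mathcal A$ be the $d^2\times a$ matrix with columns $\mathrm{vec}(A_j)$. For $y=(y_1,\dots,y_a)$ with $y_j\in\mathbb R^d$, coordinate $r$ of $R_ly$ equals $\langle A_l',\sum_jA_je_ry_j^T\rangle$, where $e_r$ is the $r$th basis vector. By (9),
$$\mathbb E\big[|R_ly|^2\,\big|\,G\big]\le\frac2D\sum_{r=1}^d\Big\|\sum_jA_je_ry_j^T\Big\|_F^2=\frac2D\sum_{s=1}^d\Big\|\sum_jy_{j,s}A_j\Big\|_F^2\le\frac2D\|\mathcal A\|^2|y|^2.$$
Apply (5) conditionally on $G$, and then take the $L^q$ norm over $G$:
$$[\|\Gamma'\|^2]_q\le\frac{4a}D[\|\mathcal A\|^2]_q+Cq\Big[\max_l\|R_l\|^2\Big]_q. \tag{11}$$

**Step 3: the two terms.** Let $P_l'$ project onto the $D$-dimensional row space of $G_l'$. Define
$$h_0=\max_j\max\{\|H_j\|,\|H_j'\|\},\qquad\Sigma=\sum_jH_j,\qquad\nu=\max_{j,l}\|G_jP_l'\|^2/D.$$
Each $\|G_jP_l'\|$ is distributed as the norm of a $D\times D$ standard Gaussian matrix. Put $\bar h=(d+q)/D\ge1$. A union bound in (4), followed by integration of the tail, gives
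$$[h_0]_{4q}\le C\bar h,\qquad[\|\Sigma\|]_{4q}\le Ca,\qquad[\nu]_{4q}\le Cq. \tag{12}$$

Since $H_j\succeq0$ has rank at most $D$, we have $\|A_j\|_F^2\le Dh_0^2+d$. Applying (5) to $\mathcal A\mathcal A^T$, with (9) and (12), yields
$$[\|\mathcal A\|^2]_q\le\frac{4a}D+CqD\bar h^2. \tag{13}$$

Next write $A_jA_l'=H_jH_l'-H_j-A_l'$. We have
$$H_j(H_l')^2H_j\preceq\frac{\|G_jH_l'\|^2}DH_j\preceq\nu h_0^2H_j,\qquad H_j^2\preceq h_0H_j.$$
Splitting $R_l$ into the three corresponding block rows gives
$$\|R_l\|^2\le3\Big(\nu h_0^2\|\Sigma\|+h_0\|\Sigma\|+a(h_0+1)^2\Big).$$
By Hölder's inequality and (12),
$$\Big[\max_l\|R_l\|^2\Big]_q\le Ca\bar h^2q. \tag{14}$$

**Step 4: the tail bound.** Equations (11), (13) and (14) give $[\|\Gamma\|^2]_q\le C(a^2+a\bar h^2q^2)$. By Markov's inequality, $\|\Gamma\|\le C(a+\sqrt a\,\bar hq)$ except with probability $e^{-q}=1/N$. Since $q^2\le C\sqrt{aD}$, we have $\sqrt a\,q^2/D\le Ca$. This proves (10).

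We may replace $q$ by $\log d$ in (10), at the cost of changing $C$. Indeed, if $N\le d^3$, then $q\le3\log d$. If $N>d^3$, then $dq/(D\sqrt a)\le N^{-1/6}\log N\le C$.

**Step 5: the certificate.** Put $h=\theta a/4$. By (12) and Markov's inequality, except with probability $1/N$,
$$\max_j\|H_j\|\le C\bar h\le2Ca\sqrt{d/N}\le h.$$
Assume this event, the bound (10), and the conclusion of Lemma 3 with $\gamma=c\kappa^4$. They hold together with probability at least $1-4/N$.

Let $P$ project onto the column space of $G$. Lemma 3 gives (2d) for $Q=P$ and every $\delta$-sparse $\Omega_0$. If $t=0$, we are done. Otherwise, the hypothesis on $\epsilon$ and (10) give
$$\frac4a\le\frac\theta t,\qquad\frac{16(\|\Gamma\|+h+1)}{a^2}\le\frac{\theta^2}t. \tag{15}$$

Let $V=\sqrt N\,G(G^TG)^{-1}$, so that $\|V\|\le2$. Define
$$B_j=\frac1aVA_jV^T,\qquad K_{jl}=\frac4{a^2}VA_jA_lV^T.$$
Then $P\Pi_jP=VH_jV^T/a\preceq B_j+(4/a)I$, and (2a) follows from (15).

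Let $F$ be the block column with blocks $VA_j/a$. Then
$$(B_jB_l)_{j,l}=FV^TVF^T\preceq4FF^T=K,$$
which is (2b).

Finally, $A_j^2\preceq hH_j+I=hA_j+(h+1)I$. Therefore
$$\begin{aligned}K^{\rm pt}&=\frac4{a^2}(I_a\otimes V)\big(\Gamma+\mathrm{diag}(A_1^2,\dots,A_a^2)\big)(I_a\otimes V)^T\\&\preceq\frac{16(\|\Gamma\|+h+1)}{a^2}I+\frac{4h}a\,\mathrm{diag}(B_1,\dots,B_a).\end{aligned}$$
Since $4h/a=\theta$, (15) gives (2c). $\blacksquare$

### 7.5 Proofs of Theorem 2 and Corollary 1

For (a), apply Lemma 2 to $G=X$, with $a=n$ and groups of size one. Its projector fixes $L=XW^T$, and the row space of $L$ lies in the column space of $W$. Theorem 1 applies. The event in Lemma 2 depends only on $X$, so the conclusion holds simultaneously for all choices of the other data.

For (b), argue in the same way with $G=W$, $a=m$ and $L^T=WX^T$.

For (c), the new constraints and (2d) imply the conclusion of Lemma 1 directly. Lemma 3 with $\gamma=2c\kappa^4$ shows that the projector is feasible. The proof of Theorem 1 is unchanged.

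For Corollary 1, use (a) if $n\ge mD^2$ and (b) otherwise. Proposition 1(ii) supplies the redundancy of the other factor. $\blacksquare$

### 7.6 Proof of Theorem 3

Put $\rho=\epsilon/2$. Let $\xi_i$ and $\eta_v$ be independent Bernoulli$(\rho)$ variables. With independent standard Gaussians $g_i\in\mathbb R$ and $g^v\in\mathbb R^D$, define
$$u_i=\xi_ig_i/\sqrt\rho,\qquad w^v=\eta_vg^v/\sqrt\rho,\qquad S=uw^T.$$

Since $d\le\min\{n,mD\}$, the definition of $\tau$ gives $\rho n\ge1/\tau$ and $\rho m\ge1/\tau$. By Chebyshev's inequality, $\sum_i\xi_i\le\epsilon n$ and $\sum_v\eta_v\le\epsilon m$ except with probability $2\tau$. On this event the support of $S$ is $\epsilon$-sparse.

Likewise, $\mathrm{Var}|u|^2\le3n/\rho$ and $\mathrm{Var}|w|^2\le3mD^2/\rho$. So, except with probability $24\tau$,
$$\|S\|_F=|u||w|\ge\tfrac12\sqrt{nmD}. \tag{16}$$

**Part (i).** Let $O$ be a uniformly random orthogonal matrix of order $d+1$. Put $\widetilde X=[X,u]O$ and $\widetilde W=[W,w]O$, so that $Z=\widetilde X\widetilde W^T$ under $\mathbb P_1$. Under $\mathbb P_0$ the same formula holds with standard Gaussian factors.

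The function $f$ has degree at most $2\ell$ in these factors. Expand it in the orthonormal Hermite polynomials $h_\alpha$. By Cauchy–Schwarz, it suffices to prove
$$\sum_{|\alpha|\le2\ell}(\mathbb E_1h_\alpha)^2\le1+4\tau^2. \tag{17}$$

Condition on $O$ and the Bernoulli variables. The rows of the factors are then independent centered Gaussians with covariances $I+\beta\omega\omega^T$. Here $\omega=O^Te_{d+1}$ is uniform on the sphere, and $\beta$ equals $\xi_i/\rho-1$ or $\eta_v/\rho-1$. For one such row, the Hermite generating function gives
$$\sum_\alpha(\mathbb Eh_\alpha)\frac{y^\alpha}{\sqrt{\alpha!}}=\exp\big(\beta\langle\omega,y\rangle^2/2\big).$$

Take a second pair $(\beta',\omega')$, and put $r=\langle\omega,\omega'\rangle$. Coefficients of odd degree vanish. By the multinomial theorem, the inner product of the two coefficient vectors of degree $2k$ is $\binom{2k}k4^{-k}(\beta\beta'r^2)^k$. These are the terms of the formal series $(1-\beta\beta'r^2)^{-1/2}$.

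Multiply these series over all rows, and average over two independent copies of the conditioning variables. The $D$ rows of a view share the same $\beta$. The left side of (17) therefore equals $\sum_{k\le\ell}\Psi_k\,\mathbb Er^{2k}$, where
$$\sum_k\Psi_kz^k=\psi_1(z)^n\psi_D(z)^m,\qquad\psi_D(z)=\sum_{k\ge0}\binom{D/2+k-1}k(\mathbb E\beta^k)^2z^k.$$
All coefficients are nonnegative, and $\mathbb Er^{2k}\le(2k-1)!!/d^k\le(\ell/d)^k$ for $k\le\ell$. The sum is thus at most $\psi_1(z)^n\psi_D(z)^m$ at $z=\ell/d$.

We have $\mathbb E\beta=0$, $\mathbb E\beta^2\le1/\rho$ and $|\beta|\le1/\rho$. Hence $|\mathbb E\beta^k|\le\rho^{1-k}$ for $k\ge2$. The binomial coefficient is at most $D^k$, and
$$\frac{Dz}{\rho^2}\le\frac{\tau^2d}{\ell mD}\le\frac14.$$
Summing a geometric series gives $\psi_D(z)\le1+2D^2z^2/\rho^2$, and similarly for $\psi_1$. The product is at most
$$\exp\big(2(n+mD^2)z^2/\rho^2\big)=e^{2\tau^2}\le1+4\tau^2.$$
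This proves (17).

**Part (ii).** Let $R=Z-\widehat L$. Let $P_Z$ project onto the column space of $Z$, and let $T$ index the $\lfloor\epsilon n\rfloor$ rows of $R$ of largest norm. Declare $\mathbb P_1$ if $R\ne0$ and
$$\|(I-P_Z)R\|_F\le\tfrac19\|R\|_F,\qquad\|(I-\Pi_T)R\|_F\le\tfrac19\|R\|_F. \tag{18}$$

Under $\mathbb P_1$, suppose that the support bounds and (16) hold and that the estimator succeeds. Then $\|R-S\|_F\le\|S\|_F/10$, so $R\ne0$ and $\|R-S\|_F\le\|R\|_F/9$. Since $w\ne0$, the matrix $[W,w]$ has full column rank almost surely, and hence $P_ZS=S$. Also, $S$ has at most $\epsilon n$ nonzero rows. Both inequalities in (18) follow.

Under $\mathbb P_0$, the column space of $Z$ is almost surely that of an $n\times(d+1)$ Gaussian matrix. By Lemma 3, except with probability $2/n$, we have $\|P_Z\Pi_T\|\le1/2$ for all $|T|\le\epsilon n$. In that case (18) would imply
$$\|R\|_F\le\|P_Z\Pi_TR\|_F+\tfrac29\|R\|_F\le\tfrac{13}{18}\|R\|_F,$$
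which is impossible for $R\ne0$. $\blacksquare$
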